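# Exact Step Size Conditions for Distributed Asynchronous Constrained Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the asynchronous subgradient algorithm of Srivastava and Nedić, in which agents with private convex objectives and constraint sets exchange noisy estimates over a random network. Known proofs that the agents converge almost surely to one optimal point require $\sum_k\gamma_k^2/\alpha_k<\infty$, where $\alpha_k$ is the communication step size and $\gamma_k$ is the subgradient step size. For step sizes with a nonincreasing ratio, we find the exact condition on reversible networks, which include gossip and broadcast: the sequence $(\gamma_k/\alpha_k)\sum_{t\le k}\gamma_t$ must be bounded. This settles the critical exponents that earlier theorems exclude. We show that convergence at these exponents can fail on a directed cycle. For semialgebraic and other definable problems with a bounded optimal set, we prove convergence on every strongly connected network with neither condition and with no constraint qualification.

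## I. Introduction

Estimation and learning problems in sensor networks often require agents to minimize a sum of private convex functions over an intersection of private convex sets. A standard approach combines averaging among neighbors with projected subgradient steps [2]. Wireless networks add two difficulties. Links become active at random, as in gossip [3] and broadcast [4] protocols, and messages are corrupted by noise.

Srivastava and Nedić [1] handled both difficulties with two diminishing step sizes, $\alpha_k$ for communication and $\gamma_k$ for subgradients. These decay with exponents $\theta_1$ and $\theta_2$ in each agent's local clock. Their main result [1, Theorems 3 and 4] is almost sure convergence to a common optimal point when $1/2<\theta_1<1$ and $(1+\theta_1)/2<\theta_2\le1$. It assumes bounded subgradients and compact sets with a common interior point. For general sequences, these exponents correspond to the basic conditions

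$$\sum_k\alpha_k^2<\infty,\qquad \sum_k\gamma_k=\infty,\qquad \frac{\gamma_k}{\alpha_k}\to0, \tag{1}$$

together with

$$\sum_k\frac{\gamma_k^2}{\alpha_k}<\infty. \tag{2}$$

Condition (2) has remained in later almost sure convergence results for quantized communication [5], time-varying networks [6] and differential privacy [7], and in recent work on unbalanced networks [8].

In this paper we determine what is needed in place of (2) when $\gamma_k/\alpha_k$ is nonincreasing. On reversible networks, the algorithm converges for all convex problems that have a Lagrange multiplier if and only if (1) holds and

$$\sup_k\ \frac{\gamma_k}{\alpha_k}\sum_{t=0}^k\gamma_t<\infty \tag{3}$$

(Theorems 1 and 3). This includes the critical line $\theta_2=(1+\theta_1)/2$, where (2) fails and the error terms of the usual supermartingale argument are not summable. Reversibility cannot be dropped, since at every point of that line convergence can fail on a directed cycle of three agents (Theorem 4).

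The counterexamples have infinitely many kinks, and most models in applications behave better. If the data are semialgebraic, or more generally definable, and the optimal set is bounded, then (1) alone suffices (Theorem 2). This gives the whole range $1/2<\theta_1<\theta_2\le1$ on every strongly connected network, even when the constraint sets only touch. None of our convergence results needs compact sets or bounded subgradients.

Several related ideas are known. Condition (2) is a discrete form of the Attouch–Czarnecki condition for a quadratic penalty [9]; see also [10]. Comparison with a finite-length path of approximate minimizers, which we use in Theorem 2, appears in Baillon and Cominetti [11]. The nested helices in Theorem 4 follow the idea behind the irregular vertical curves in the Heisenberg group of [12], [13]. That unbalanced communication reweights the objective is known from [14], among others. The interior point assumption was relaxed for noiseless links in [15], and a different, primal-dual algorithm for smooth objectives and noisy links was analyzed in [16]. Our main new tool is a Lyapunov function that includes distances to past iterates (Lemma 6).

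Section II describes the model, and Section III collects auxiliary facts. Section IV proves the convergence theorems, and Section V gives the counterexamples. Section VI concludes. The Appendix treats the local clocks.

*Notation and Terminology.* We write $\|\cdot\|$ for the Euclidean norm, $P_X$ for projection on $X$, and $a^\pm=\max\{\pm a,0\}$. A prime denotes transposition, and $D(\pi)$ is the diagonal matrix with diagonal $\pi$. Bold letters denote stacked vectors $\mathbf x=(x_1,\dots,x_m)\in\mathbb R^{mn}$. For $z\in\mathbb R^n$ we put $\mathbf z=\mathbf 1\otimes z$; these vectors form the consensus subspace $\mathcal C$. A Laplacian is a matrix with nonpositive off-diagonal entries and zero row sums. The letter $C$ denotes a deterministic constant that may change between occurrences.

## II. Network Model, Algorithm and Assumptions

### A. Distributed optimization

There are $m\ge2$ agents. Agent $i$ knows a function $f_i:\mathbb R^n\to\mathbb R$ and a set $X_i\subseteq\mathbb R^n$. We put $X=\bigcap_iX_i$ and $\tilde X=X_1\times\dots\times X_m$.

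Communication in slot $k\ge0$ is described by a random Laplacian $W_k$, with $[W_k]_{ij}<0$ when $i$ hears $j$. Let $\chi_{i,k}=1$ if row $i$ of $W_k$ is nonzero, and $\chi_{i,k}=0$ otherwise. Starting from $x_{i,0}\in X_i$, the algorithm of [1] is

$$\begin{aligned}
v_{i,k}&=x_{i,k}-\alpha_{i,k}\Big(\sum_j[W_k]_{ij}x_{j,k}+\xi_{i,k}\Big),\\
x_{i,k+1}&=P_{X_i}\big[v_{i,k}-\gamma_{i,k}\chi_{i,k}(d_{i,k}+e_{i,k})\big].
\end{aligned}\tag{4}$$

Here $d_{i,k}\in\partial f_i(v_{i,k})$. The link noise $\xi_{i,k}$ and the subgradient error $e_{i,k}$ are zero when $\chi_{i,k}=0$. We write $\mathcal F_k$ for the history before slot $k$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

### B. Assumptions and implications

**Assumption 1 (network).** The matrices $W_k$ are uniformly bounded and identically distributed, $W_k$ is independent of $\mathcal F_k$, and $\bar W=\mathbb E[W_k]$ is irreducible.

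The update probabilities $p_i=\mathbb E[\chi_{i,k}]$ are then positive, and there is a unique positive probability vector $\pi$ with $\pi'\bar W=0$. The network is *reversible* if $D(\pi)\bar W$ is symmetric. This holds in particular when $\bar W$ is symmetric.

Put $M=(D(\pi)\bar W)\otimes I_n$. The rows and columns of $D(\pi)\bar W$ sum to zero, so $M$ and $M'$ vanish on $\mathcal C$, and

$$|\mathbf x|_M^2:=\mathbf x'M\mathbf x=\tfrac12\sum_{i\ne j}\pi_i|\bar W_{ij}|\,\|x_i-x_j\|^2 .$$

This seminorm vanishes exactly on $\mathcal C$. Hence it is equivalent to the distance to $\mathcal C$, and for some constant $L$,

$$|\mathbf y'M\mathbf x|\le L|\mathbf x|_M|\mathbf y|_M\qquad\text{for all }\mathbf x,\mathbf y. \tag{5}$$

**Assumption 2 (noise).** We have $\mathbb E_k\xi_{i,k}=\mathbb E_ke_{i,k}=0$ and $\mathbb E_k[\|\xi_{i,k}\|^2+\|e_{i,k}\|^2]\le C(1+\|\mathbf x_k\|^2)$.

A *schedule* is a pair of deterministic sequences $0<\gamma_k\le\alpha_k\le1$ whose ratio $\gamma_k/\alpha_k$ is nonincreasing. We write

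$$\varepsilon_k=\gamma_k/\alpha_k,\qquad \tau_k=\sum_{t=0}^k\gamma_t .$$

Since $\varepsilon_k\tau_k\le\sum_{t\le k}\gamma_t\varepsilon_t$, condition (2) implies (3).

**Assumption 3 (step sizes).** The step sizes $\alpha_{i,k},\gamma_{i,k}$ are nonnegative and $\mathcal F_k$-measurable. There are a schedule and constants $a_i,b_i>0$ such that, almost surely for every $i$,

$$\sum_k\big(|\alpha_{i,k}-a_i\alpha_k|+|\gamma_{i,k}-b_i\gamma_k|\big)<\infty .$$

The network and the step sizes determine weights $w_i=\pi_ip_ib_i/a_i$ and the problem

$$\text{minimize }\ \sum_iw_if_i(x)\quad\text{subject to }x\in X. \tag{6}$$

With equal weights this is the problem of [1]. Section IV-D shows that the weights are equal under the hypotheses of [1], and that they can be made equal for gossip and broadcast on any connected graph.

**Assumption 4 (sets and objectives).** Each $X_i$ is closed and convex. Each $f_i$ is convex, with $\|d\|\le C(1+\|x\|)$ for all $x$ and $d\in\partial f_i(x)$. The optimal set $X^*$ of (6) is nonempty.

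Let $f^*$ be the optimal value, and put $F(\mathbf x)=\sum_iw_if_i(x_i)-f^*$.

**Assumption 5 (multiplier).** There is $\Lambda\ge0$ with $F(\mathbf x)\ge-\Lambda|\mathbf x|_M$ for all $\mathbf x\in\tilde X$.

Assumption 5 holds if the relative interiors of the $X_i$ intersect, or if all $X_i$ are polyhedral. Indeed, at $z\in X^*$ the sum rule [17, Theorem 23.8] then gives vectors $g_i\in w_i\partial f_i(z)+N_{X_i}(z)$ with $\sum_ig_i=0$, where $N_{X_i}$ is the normal cone. Thus $F(\mathbf x)\ge\mathbf g'\mathbf x\ge-\|\mathbf g\|\operatorname{dist}(\mathbf x,\mathcal C)$ on $\tilde X$.

We say that *the algorithm converges* if, almost surely, all $m$ sequences $\{x_{i,k}\}$ converge to the same random point of $X^*$.

### C. Local clocks, gossip and broadcast

Let $\Gamma_{i,k}=1+\sum_{t<k}\chi_{i,t}$. Whenever agent $i$ updates, this equals the update counter of [1]. The step sizes used there are

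$$\alpha_{i,k}=\Gamma_{i,k}^{-\theta_1},\qquad\gamma_{i,k}=\Gamma_{i,k}^{-\theta_2}. \tag{7}$$

In gossip and broadcast, one agent wakes in each slot, uniformly and independently of the past. Both protocols have a symmetric $\bar W$ [1, Lemmas 1 and 2], so they are reversible with uniform $\pi$. Let $T_{i,k}$ be one plus the number of slots before $k$ in which agent $i$ woke. For these protocols we also consider the local rule

$$\alpha_{i,k}=T_{i,k}^{-\theta_1},\qquad\gamma_{i,k}=T_{i,k}^{1-\theta_2}/\Gamma_{i,k}. \tag{8}$$

## III. Preliminary Results

We use the Robbins–Siegmund theorem in its local form.

**Lemma 1** ([18]). *Let $Y_k,A_k,B_k,Z_k$ be finite, nonnegative and $\mathcal F_k$-measurable, with $\mathbb E_kY_{k+1}\le(1+A_k)Y_k+B_k-Z_k$. Almost surely on the event $\{\sum_k(A_k+B_k)<\infty\}$, the sequence $Y_k$ has a finite limit and $\sum_kZ_k<\infty$.*

*Definable* means definable, with real parameters, in one fixed o-minimal expansion of the real field. Semialgebraic data are definable. They include least squares, hinge, Huber and $\ell_1$ terms, as well as polyhedra, ellipsoids and spectrahedra. The logistic loss is also allowed [20]. Any set described by a first-order formula in definable data is definable.

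**Lemma 2** (definable choice and monotonicity [19, Chapters 3 and 6]). *Let $S(\varepsilon)$, $0<\varepsilon\le\bar\varepsilon$, be a definable family of nonempty subsets of a bounded set. There is a definable selection $\mathbf y(\varepsilon)\in S(\varepsilon)$, and each of its coordinates is monotone near $0$.*

Consequently, such a selection has a limit at $0$, and the increments $\|\mathbf y(\varepsilon_{k+1})-\mathbf y(\varepsilon_k)\|$ are summable when $\varepsilon_k\downarrow0$.

The next lemma is proved in the Appendix.

**Lemma 3.** *Let Assumption 1 hold and $1/2<\theta_1\le\theta_2\le1$. Rules (7) and (8) satisfy Assumption 3 with $\alpha_k=(k+1)^{-\theta_1}$ and $\gamma_k=(k+1)^{-\theta_2}$. Under (7), $w_i=\pi_ip_i^{1+\theta_1-\theta_2}$. Under (8), the weights are equal.*

## IV. Distributed Optimization

We first derive a descent relation that allows a random comparison point. We then construct comparison points, from past iterates in Theorem 1 and from definable curves in Theorem 2. Throughout, we write

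$$\|\mathbf x\|_Q^2=\sum_i\frac{\pi_i}{a_i}\|x_i\|^2,\qquad
\Phi_\varepsilon(\mathbf x,\mathbf y)=F(\mathbf x)-F(\mathbf y)+\frac1\varepsilon(\mathbf x-\mathbf y)'M\mathbf x .$$

### A. Preliminary results

**Lemma 4.** *Let Assumptions 1–4 and (1) hold. There are nonnegative $\mathcal F_k$-measurable variables $r_k$, almost surely summable, such that for every $\mathcal F_k$-measurable $\mathbf y\in\tilde X$,*

$$\mathbb E_k\|\mathbf x_{k+1}-\mathbf y\|_Q^2\le\|\mathbf x_k-\mathbf y\|_Q^2-2\gamma_k\Phi_{\varepsilon_k}(\mathbf x_k,\mathbf y)+r_k(1+\|\mathbf x_k\|^2+\|\mathbf y\|^2). \tag{9}$$

*Proof.* Fix $i,k$. Write $x,v,d,e,\chi,\alpha,\gamma$ for the quantities with index $(i,k)$, and let $R=1+\|\mathbf x_k\|^2+\|\mathbf y\|^2$. The assumptions give $\mathbb E_k\|v-x\|^2\le C\alpha^2R$ and $\mathbb E_k\|d+e\|^2\le C(1+\alpha^2)R$. Since projection is nonexpansive and $\chi e=e$,

$$\|x_{i,k+1}-y_i\|^2\le\|v-y_i\|^2-2\gamma\chi d'(v-y_i)-2\gamma e'(v-y_i)+\gamma^2\|d+e\|^2 .$$

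The subgradient inequalities at $v$ and at $x$ yield

$$d'(v-y_i)\ge f_i(x)-f_i(y_i)-C(1+\|x\|)\|v-x\| .$$

Also $|\mathbb E_k[e'(v-y_i)]|=|\mathbb E_k[e'(v-x)]|\le C\alpha R$. Expanding $\|v-y_i\|^2$ and taking conditional expectations, we get

$$\begin{aligned}
\mathbb E_k\|x_{i,k+1}-y_i\|^2\le{}&\|x-y_i\|^2-2\alpha(x-y_i)'\sum_j\bar W_{ij}x_{j,k}\\
&-2\gamma p_i\big(f_i(x)-f_i(y_i)\big)+C(\alpha^2+\gamma^2+\alpha^2\gamma^2)R .
\end{aligned}$$

In the two middle terms, the coefficients of $\alpha$ and $\gamma$ are at most $CR$ in absolute value. Replacing $\alpha,\gamma$ there by $a_i\alpha_k,b_i\gamma_k$ therefore costs at most $C(|\alpha-a_i\alpha_k|+|\gamma-b_i\gamma_k|)R$. Multiply by $\pi_i/a_i$ and sum over $i$. The error coefficients are summable by Assumption 3 and $\sum_k\gamma_k^2\le\sum_k\alpha_k^2<\infty$. ∎

**Lemma 5.** *Let Assumptions 1–4 and (1) hold.*

*a) If $\{\mathbf x_k\}$ is almost surely bounded, then almost surely it has a cluster point $\mathbf z$ with $z\in X^*$.*

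*b) If $\|\mathbf x_k-\mathbf z\|_Q$ has a finite limit almost surely for each $z\in X^*$, then the algorithm converges.*

*Proof.* a) Put $\phi_k=F(\mathbf x_k)+|\mathbf x_k|_M^2/\varepsilon_k$, which equals $\Phi_{\varepsilon_k}(\mathbf x_k,\mathbf z)$ for any $z\in X^*$. Apply Lemma 1 to (9), with $Z_k=2\gamma_k\phi_k^+$ and with $B_k$ equal to $2\gamma_k\phi_k^-$ plus the error term.

On the event $\{\liminf\phi_k>0\}$ the $B_k$ are summable, so $\sum_k\gamma_k\phi_k^+<\infty$. This contradicts $\sum_k\gamma_k=\infty$. Hence $\liminf\phi_k\le0$ almost surely. Along a subsequence attaining this limit inferior, boundedness gives $|\mathbf x_k|_M\to0$ and $\limsup F(\mathbf x_k)\le0$. Every cluster point of this subsequence has the required form.

b) Almost surely the limit exists for all $z$ in a countable dense subset of $X^*$, and hence for all $z\in X^*$. The iterates are bounded, and the limit is zero at the cluster point from a). ∎

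For a fixed optimal comparison point, the drift term in (9) can be positive and of order $\gamma_k\varepsilon_k$. This is the source of condition (2). The next lemma is deterministic. It makes the positive drift summable by mixing an arbitrarily small fraction of the past trajectory into the comparison point.

**Lemma 6.** *Let the network be reversible, let Assumptions 4 and 5 hold, and let $\Omega=\sup_k\varepsilon_k\tau_k<\infty$. Fix $z\in X^*$ and $0<\kappa\le1/(2\Omega)$. For any sequence $\{\mathbf x_k\}\subset\tilde X$ there are numbers $\rho_{j,k}\ge0$, $0\le j\le k$, which are Borel functions of $\mathbf x_0,\dots,\mathbf x_k$, such that:*

*a) $\rho_{j,k+1}\le\rho_{j,k}$ for $j\le k$, and $\sum_{j\le k}\rho_{j,k}\le2\kappa\Omega$;*

*b) the points*
$$\mathbf y_k=\frac{\mathbf z+\sum_{j\le k}\rho_{j,k}\mathbf x_j}{1+\sum_{j\le k}\rho_{j,k}}\in\tilde X$$
*satisfy $\sum_k\gamma_k\Phi_{\varepsilon_k}(\mathbf x_k,\mathbf y_k)^-\le\Lambda^2/(2\kappa)$.*

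*Proof.* Consider the convex functions

$$J_k(\mathbf x)=\frac{F(\mathbf x)}{\varepsilon_k}+\frac{|\mathbf x|_M^2}{2\varepsilon_k^2}.$$

We have $J_k(\mathbf z)=0$, and Assumption 5 gives $J_k\ge-\Lambda^2/2$ on $\tilde X$. Since $M$ is symmetric, $2(\mathbf x-\mathbf y)'M\mathbf x\ge|\mathbf x|_M^2-|\mathbf y|_M^2$. Therefore

$$\Phi_{\varepsilon_k}(\mathbf x,\mathbf y)\ge\varepsilon_k\big(J_k(\mathbf x)-J_k(\mathbf y)\big). \tag{10}$$

Let $s_k=\varepsilon_{k+1}/\varepsilon_k\in(0,1]$. Convexity gives $F(\mathbf z+s_k(\mathbf y-\mathbf z))\le s_kF(\mathbf y)$, and we have $|\mathbf z+s_k(\mathbf y-\mathbf z)|_M=s_k|\mathbf y|_M$. Hence

$$J_{k+1}\big(\mathbf z+s_k(\mathbf y-\mathbf z)\big)\le J_k(\mathbf y). \tag{11}$$

Start from $\mathbf c_0=\mathbf z$. Given $\mathbf c_k$, put $\Delta_k=(J_k(\mathbf c_k)-J_k(\mathbf x_k))^+$. Let $\eta_k=\kappa\gamma_k\varepsilon_k$ if $\Delta_k>0$, and $\eta_k=0$ otherwise. Define

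$$\mathbf y_k=(1-\eta_k)\mathbf c_k+\eta_k\mathbf x_k,\qquad \mathbf c_{k+1}=\mathbf z+s_k(\mathbf y_k-\mathbf z).$$

These points lie in $\tilde X$, because $\eta_k\le\kappa\Omega\le1/2$. By (11) and convexity,

$$J_{k+1}(\mathbf c_{k+1})\le J_k(\mathbf y_k)\le J_k(\mathbf c_k)-\kappa\gamma_k\varepsilon_k\Delta_k .$$

Summing gives $\sum_k\gamma_k\varepsilon_k\Delta_k\le\Lambda^2/(2\kappa)$. By (10) and $J_k(\mathbf y_k)\le J_k(\mathbf c_k)$, we have $\Phi_{\varepsilon_k}(\mathbf x_k,\mathbf y_k)\ge-\varepsilon_k\Delta_k$. This proves the bound in b).

It remains to identify the coefficients. Unrolling the recursion gives

$$\mathbf y_k=(1-t_k)\mathbf z+\sum_{j\le k}\beta_{j,k}\mathbf x_j,\qquad t_k=\sum_{j\le k}\beta_{j,k},$$

where $\beta_{k,k}=\eta_k$ and $\beta_{j,k+1}=(1-\eta_{k+1})s_k\beta_{j,k}$. Thus $\beta_{j,k}\le\eta_j\varepsilon_k/\varepsilon_j\le\kappa\gamma_j\varepsilon_k$, and

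$$t_k\le\kappa\varepsilon_k\tau_k\le\kappa\Omega\le\tfrac12 .$$

Set $\rho_{j,k}=\beta_{j,k}/(1-t_k)$. This gives the formula for $\mathbf y_k$ and the bound on $\sum_j\rho_{j,k}$. Finally, $1-t_{k+1}=(1-\eta_{k+1})(1-s_kt_k)$, so

$$\rho_{j,k+1}=\frac{s_k\beta_{j,k}}{1-s_kt_k}\le\rho_{j,k}.\qquad∎$$

### B. Almost sure convergence

Part a) of the next theorem is our main result. Part b) is the classical case, included in the present generality for comparison.

**Theorem 1.** *Let Assumptions 1–5 and (1) hold. Suppose that either*

*a) the network is reversible and (3) holds, or*

*b) condition (2) holds.*

*Then, almost surely, the iterates $\{x_{i,k}\}$ of (4) converge to a common random point of $X^*$.*

*Proof.* Fix $z\in X^*$. By Lemma 5-b, it suffices to show that $\|\mathbf x_k-\mathbf z\|_Q$ has a finite limit almost surely.

a) Fix $0<\kappa\le1/(2\Omega)$ and apply Lemma 6 along each sample path. The resulting $\rho_{j,k}$ and $\mathbf y_k$ are $\mathcal F_k$-measurable. Define

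$$V_k(\mathbf x)=\|\mathbf x-\mathbf z\|_Q^2+\sum_{j\le k}\rho_{j,k}\|\mathbf x-\mathbf x_j\|_Q^2,\qquad Y_k=V_k(\mathbf x_k).$$

Completing the square gives

$$V_k(\mathbf x)=\Big(1+\sum_{j\le k}\rho_{j,k}\Big)\|\mathbf x-\mathbf y_k\|_Q^2+V_k(\mathbf y_k), \tag{12}$$

and the factor in parentheses lies in $[1,2]$. In particular, $Y_k$ bounds both $\|\mathbf x_k-\mathbf z\|_Q^2$ and $\|\mathbf x_k-\mathbf y_k\|_Q^2$. Hence $1+\|\mathbf x_k\|^2+\|\mathbf y_k\|^2\le C(1+Y_k)$.

In $V_{k+1}(\mathbf x_{k+1})$ the term $j=k+1$ is zero, and the older coefficients have not increased. Thus $Y_{k+1}\le V_k(\mathbf x_{k+1})$. Combining (12) with Lemma 4 at $\mathbf y=\mathbf y_k$, we obtain

$$\mathbb E_kY_{k+1}\le Y_k+4\gamma_k\Phi_{\varepsilon_k}(\mathbf x_k,\mathbf y_k)^-+Cr_k(1+Y_k).$$

By Lemmas 6-b and 1, $Y_k$ has a finite limit almost surely. It follows that $\mathcal D=\sup_{j,k}\|\mathbf x_k-\mathbf x_j\|_Q$ is almost surely finite. Lemma 6-a gives $0\le Y_k-\|\mathbf x_k-\mathbf z\|_Q^2\le2\kappa\Omega\mathcal D^2$. Therefore, almost surely,

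$$\limsup_k\|\mathbf x_k-\mathbf z\|_Q^2-\liminf_k\|\mathbf x_k-\mathbf z\|_Q^2\le2\kappa\Omega\mathcal D^2 .$$

Neither the iterates nor $\mathcal D$ depend on $\kappa$. Letting $\kappa\to0$ along a sequence proves the claim.

b) Assumption 5 gives $\Phi_\varepsilon(\mathbf x,\mathbf z)\ge-\Lambda|\mathbf x|_M+|\mathbf x|_M^2/\varepsilon\ge-\Lambda^2\varepsilon/4$ on $\tilde X$. Since $\sum_k\gamma_k\varepsilon_k<\infty$, Lemma 1 applies to (9) with $\mathbf y=\mathbf z$. ∎

### C. Definable problems

The next theorem uses none of (2), (3), reversibility and Assumption 5.

**Theorem 2.** *Let Assumptions 1–4 and (1) hold. Suppose that all $f_i$ and $X_i$ are definable and that $X^*$ is bounded. Then, almost surely, the iterates of (4) converge to a common random point of $X^*$.*

*Proof.* **Step 1: a curve of equilibria.** Choose $R>\max_{z\in X^*}\|\mathbf z\|$, and let $K_0=\{\mathbf x\in\tilde X:\|\mathbf x\|\le R\}$. For $\varepsilon>0$, the continuous map

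$$\mathbf u\mapsto\operatorname*{argmin}_{\mathbf x\in K_0}\Big\{F(\mathbf x)+\tfrac1\varepsilon\mathbf x'M\mathbf u+\tfrac12\|\mathbf x-\mathbf u\|^2\Big\}$$

has a fixed point $\mathbf u\in K_0$ by Brouwer's theorem. The optimality condition at this point gives

$$h_\varepsilon(\mathbf x):=F(\mathbf x)-F(\mathbf u)+\tfrac1\varepsilon(\mathbf x-\mathbf u)'M\mathbf u\ge0\qquad\text{for all }\mathbf x\in K_0. \tag{13}$$

By Lemma 2, choose a definable curve $\mathbf u=\mathbf u(\varepsilon)\in K_0$ satisfying (13). Taking $\mathbf x=\mathbf z$ with $z\in X^*$ gives $F(\mathbf u)+|\mathbf u|_M^2/\varepsilon\le0$. The limit of $\mathbf u(\varepsilon)$ at $0$ therefore lies in $\mathbf 1\otimes X^*$, so $\|\mathbf u(\varepsilon)\|<R$ for small $\varepsilon$.

For such $\varepsilon$, the point $\mathbf u(\varepsilon)$ is a local minimizer of the convex function $h_\varepsilon$ on $\tilde X$. Thus (13) holds on all of $\tilde X$. From now on we consider only these $\varepsilon$, discarding finitely many slots. On $\tilde X$ define

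$$H_\varepsilon(\mathbf x)=\Phi_\varepsilon(\mathbf x,\mathbf u(\varepsilon))=h_\varepsilon(\mathbf x)+\tfrac1\varepsilon|\mathbf x-\mathbf u(\varepsilon)|_M^2\ge0 .$$

For $\mathbf x,\mathbf y\in\tilde X$, inequality (5) gives

$$\begin{aligned}
\Phi_\varepsilon(\mathbf x,\mathbf y)&=h_\varepsilon(\mathbf x)-h_\varepsilon(\mathbf y)+\tfrac1\varepsilon(\mathbf x-\mathbf y)'M(\mathbf x-\mathbf u)\\
&\ge-h_\varepsilon(\mathbf y)+\tfrac1\varepsilon\big(|\mathbf x-\mathbf u|_M^2-L|\mathbf x-\mathbf u|_M|\mathbf y-\mathbf u|_M\big)\\
&\ge-(1+L^2/4)H_\varepsilon(\mathbf y).
\end{aligned}\tag{14}$$

**Step 2: moving comparison points.** Let $\mathbf y_k\in\tilde X$ be deterministic, with summable increments $\delta_k=\|\mathbf y_{k+1}-\mathbf y_k\|_Q$. Put $Y_k=\|\mathbf x_k-\mathbf y_k\|_Q^2$. Lemma 4 and the inequality $(a+\delta)^2\le(1+\delta)a^2+\delta+\delta^2$ give

$$\mathbb E_kY_{k+1}\le(1+\tilde r_k)Y_k+\tilde r_k-2(1+\delta_k)\gamma_k\Phi_{\varepsilon_k}(\mathbf x_k,\mathbf y_k), \tag{15}$$

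with $\tilde r_k\ge0$ adapted and almost surely summable. Take $\mathbf y_k=\mathbf u(\varepsilon_k)$. By Lemma 1, almost surely,

$$\{\mathbf x_k\}\text{ is bounded}\quad\text{and}\quad\sum_k\gamma_kH_{\varepsilon_k}(\mathbf x_k)<\infty. \tag{16}$$

**Step 3: localization.** Let $\mathcal K$ be the countable family of nonempty intersections of $\tilde X$ with finite unions of closed balls having rational centers and radii. For each $K\in\mathcal K$, choose a definable curve $\mathbf y_K(\varepsilon)\in\operatorname{argmin}_KH_\varepsilon$, and let $\bar{\mathbf y}_K\in K$ be its limit at $0$. Call $K$ *admissible* if

$$\sum_k\gamma_kH_{\varepsilon_k}(\mathbf y_K(\varepsilon_k))<\infty .$$

This is a deterministic property. By (14), (15) and Lemma 1, almost surely $\|\mathbf x_k-\bar{\mathbf y}_K\|_Q$ converges for every admissible $K$.

Fix a sample path on which this statement and (16) hold, and let $\mathcal A$ be its compact set of cluster points. For rational $\delta>0$, cover $\mathcal A$ by finitely many open balls of radius $\delta$ with rational centers, each meeting $\mathcal A$. Their closures define a set $K\in\mathcal K$ that contains $\mathbf x_k$ for all large $k$. For those $k$,

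$$H_{\varepsilon_k}(\mathbf y_K(\varepsilon_k))\le H_{\varepsilon_k}(\mathbf x_k),$$

so $K$ is admissible by (16). All points of $\mathcal A$ are therefore at the same $Q$-distance from $\bar{\mathbf y}_K$. One of them is within Euclidean distance $2\delta$ of $\bar{\mathbf y}_K$. Hence $\operatorname{diam}\mathcal A\le C\delta$, with $C$ depending only on the norm.

Since $\delta$ is arbitrary, $\mathbf x_k$ converges. Lemma 5-a identifies the limit. ∎

### D. Local clock step sizes

**Corollary 1.** *Let Assumptions 1, 2 and 4 hold. Use rule (7), or use gossip or broadcast with rule (8), where $1/2<\theta_1<\theta_2\le1$. The algorithm converges in each of the following cases.*

| Problem | Network | Further restriction |
|---|---|---|
| Assumption 5 holds | reversible | $\theta_2\ge(1+\theta_1)/2$ |
| Assumption 5 holds | arbitrary | $\theta_2>(1+\theta_1)/2$ |
| definable, $X^*$ bounded | arbitrary | none |

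*Under (8), the limit minimizes $\sum_if_i$ over $X$, whether or not the graph is regular.*

*Proof.* Apply Lemma 3 and Theorems 1 and 2. Condition (1) holds, and $\gamma_k^2/\alpha_k=(k+1)^{\theta_1-2\theta_2}$. The product $\varepsilon_k\tau_k$ has order $k^{1+\theta_1-2\theta_2}$ if $\theta_2<1$, and order $k^{\theta_1-1}\log k$ if $\theta_2=1$. ∎

The corollary contains both convergence theorems of [1]. To see this, note that a matrix $A$ with a nonnegative quadratic form and $A\mathbf 1=0$ satisfies $(A+A')\mathbf 1=0$, and hence $\mathbf 1'A=0$. Under Assumption 1-c of [1], the Laplacian $\bar W$ therefore has zero column sums and a one-dimensional kernel. It is then irreducible, with $\pi$ uniform.

Theorem 4 of [1] assumes equal $p_i$. Theorem 3 of [1] assumes instead that $P\bar W$ is positive semidefinite, where $P=\operatorname{diag}(p_i^{-\theta_1})$. This gives $\mathbf 1'P\bar W=0$, which again forces equal $p_i$. In both cases the weights $w_i$ are equal.

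## V. Necessity of the Conditions

In the examples below, $W_k$ is constant, every agent updates in every slot, and $\alpha_{i,k}=\alpha_k$, $\gamma_{i,k}=\gamma_k$. For power schedules this is rule (7). The objectives are Lipschitz, the weights are equal, and the agents share one compact convex set with nonempty interior. Thus Assumptions 1–5 hold. Auxiliary symbols in this section are local to it.

### A. Necessity of the step size conditions

**Theorem 3.** *Let a schedule be given, and let two agents communicate with $W_k=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$.*

*a) If (1) fails, there is an instance on $[-1,1]$ with linear objectives on which the algorithm does not converge.*

*b) If (1) holds and (3) fails, there is a noiseless instance on $[-1,1]^2$ whose iterates have no limit.*

*Consequently, (1) and (3) together are necessary and sufficient for convergence on all instances in Theorem 1-a, and (1) is necessary and sufficient for convergence on all instances in Theorem 2.*

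*Proof.* a) Suppose that $\sum_k\gamma_k<\infty$. Take $f_1(x)=f_2(x)=x/\sum_k\gamma_k$, no noise, and both initial points equal to $1$. The iterates stay nonnegative, while $X^*=\{-1\}$.

Suppose that $\inf_k\varepsilon_k>0$. Take $f_1(x)=-x$, $f_2(x)=x$, no noise, and $x_{1,0}=-x_{2,0}=1$. Then $x_{2,k}=-x_{1,k}$ and $x_{1,k+1}=(1-\alpha_k)x_{1,k}+\alpha_k\varepsilon_k\in[\varepsilon_{k+1},1]$. Consensus fails.

Suppose that $\sum_k\alpha_k^2=\infty$. Take $f_1=f_2=0$ and $e_{i,k}=0$, and let the $\xi_{i,k}$ be independent uniform signs. The martingale $S_k=\sum_{t<k}\alpha_t(\xi_{1,t}+\xi_{2,t})$ has bounded independent increments and divergent variance, so it is almost surely unbounded above and below. If both agents had a common limit greater than $-1$, then eventually $x_{i,k+1}\le v_{i,k}$. The sequence $x_{1,k}+x_{2,k}+S_k$ would be eventually nonincreasing, a contradiction. A common limit less than $1$ is excluded symmetrically.

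b) For numbers $1=t_0\ge t_1\ge t_2\ge\dots>0$, chosen below, put

$$f_1(z,u)=-u+\sum_{j\ge1}2^{-j-1}\big[u-t_j(2+(-1)^jz)\big]^+,\qquad f_2(z,u)=f_1(z,-u).$$

These functions are convex and Lipschitz. Start the agents at $(0,1)$ and $(0,-1)$, and use the subgradients to which only the strictly positive brackets contribute. By symmetry the states are $(z_k,u_k)$ and $(z_k,-u_k)$. Let $A_k$ be the set of indices whose bracket is positive at $(z_k,(1-\alpha_k)u_k)$. Then

$$\begin{aligned}
z_{k+1}&=P_{[-1,1]}\Big[z_k+\gamma_k\sum_{j\in A_k}(-1)^j2^{-j-1}t_j\Big],\\
u_{k+1}&=(1-\alpha_k)u_k+\alpha_k\varepsilon_k\Big(1-\sum_{j\in A_k}2^{-j-1}\Big).
\end{aligned}$$

The second expression stays in $[0,1]$, so it needs no projection. Define $\hat u_0=1$ and $\hat u_{k+1}=(1-\alpha_k)\hat u_k+\alpha_k\varepsilon_k$. By induction, $\varepsilon_k/2\le u_k\le\hat u_k$ for every choice of the $t_j$. By (1), $\hat u_k\to0$.

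Put $l_0=0$. Given $t_{j-1}$ and $l_{j-1}$, choose $k_j>l_{j-1}$ such that $\alpha_k\le1/2$ and $\hat u_k\le t_{j-1}$ for all $k\ge k_j$. Since $\varepsilon_l\tau_l$ is unbounded, there is $l_j\ge k_j$ for which $t_j:=\varepsilon_{l_j}/13$ satisfies

$$2^{-j-2}t_j\sum_{k=k_j}^{l_j}\gamma_k\ge2. \tag{17}$$

Note that $t_j\le\hat u_{l_j}\le t_{j-1}$. For $k_j\le k\le l_j$ we have

$$3t_j<\varepsilon_k/4\le(1-\alpha_k)u_k\le t_{j-1},$$

so $A_k=\{j,j+1,\dots\}$. The alternating sum in the update of $z_k$ then has sign $(-1)^j$ and magnitude at least $2^{-j-2}t_j$. By (17), $z_{l_j+1}=(-1)^j$ for every $j$. ∎

### B. Necessity of reversibility

We identify $\mathbb R^4$ with $\mathbb C^2$, with inner product $\langle a,b\rangle=\operatorname{Re}(a^*b)$. Put

$$\omega=e^{2\pi\mathrm i/3},\qquad\mu=1-\omega,\qquad N=\frac1\mu=\frac12+\frac{\mathrm i}{2\sqrt3},\qquad\Theta(a,b)=\langle Na,b-a\rangle .$$

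The following lemma supplies the slopes of the objective. It would be false for a positive real $N$, because then $\Theta(a,b)\le N(\|b\|^2-\|a\|^2)/2$, which telescopes.

**Lemma 7.** *There are $\lambda_j\in\mathbb C^2$ with $\|\lambda_j\|\le3$, and $\delta_j>0$ with $\sum_j\delta_j=\infty$, such that $\Theta(\lambda_j,\lambda_l)\ge\delta_j$ whenever $l>j\ge1$.*

*Proof.* For a smooth curve $\lambda$ on a compact interval, the function $G(s,t)=\Theta(\lambda(s),\lambda(t))/(t-s)$ extends continuously to $s=t$. Call the curve *ascending* if $G(s,t)>0$ for all $s\le t$, and call $b=\min_tG(t,t)$ its *speed*. We first show that an ascending curve can be uniformly approximated by ascending curves of arbitrarily large speed.

An ascending curve $\lambda=(\lambda^1,\lambda^2)$ never vanishes. Thus $\nu=(-\overline{\lambda^2},\overline{\lambda^1})/\|\lambda\|$ is a smooth unit vector field with $\lambda^*\nu=0$. For small $\rho>0$, put

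$$R=\frac b{2\rho^2},\qquad\eta(t)=\rho e^{\mathrm iRt}\nu(t),\qquad\tilde\lambda=\lambda+\eta .$$

Uniformly in $s<t$, we have

$$\begin{aligned}
\lambda(s)^*(\eta(t)-\eta(s))&=(\lambda(s)-\lambda(t))^*\eta(t)=O(\rho(t-s)),\\
\eta(s)^*(\lambda(t)-\lambda(s))&=O(\rho(t-s)),\\
\eta(s)^*(\eta(t)-\eta(s))&=\rho^2(e^{\mathrm iR(t-s)}-1)+O(\rho^2(t-s)).
\end{aligned}$$

The function associated with $\tilde\lambda$ is therefore

$$\tilde G(s,t)=G(s,t)+\tfrac b2\psi(R(t-s))+O(\rho),\qquad\psi(x)=\frac{\operatorname{Re}[\bar N(e^{\mathrm ix}-1)]}{x}.$$

Here $\psi(0)=\operatorname{Im}N>1/4$ and $|\psi(x)|\le\min\{1,2/x\}$.

Choose $h>0$ such that $G\ge3b/4$ for $t-s\le h$. On that region $\tilde G\ge b/4-O(\rho)$. For $t-s\ge h$, we have $\tilde G\to G$ uniformly as $\rho\to0$. So for small $\rho$ the curve $\tilde\lambda$ is ascending, with speed at least $9b/8$. Repeating this step proves the approximation claim.

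The segment $\ell(t)=(t,0)$, $1\le t\le2$, is ascending, since $\Theta(\ell(s),\ell(t))=s(t-s)/2$. For $r\ge1$ let $I_r=[2-4^{1-r},\,2-2\cdot4^{-r}]$; the gap after $I_r$ has length $4^{-r}$. On $I_r$ choose an ascending curve within $4^{-r}/100$ of $\ell$, with speed $b_r\ge2/|I_r|$. From a point of this curve to a point of any later curve, $\Theta\ge4^{-r}/2-4^{-r}/10$.

Sample the $r$th curve on a uniform grid of mesh $h_r$. If $h_r$ is small enough, then $\Theta\ge b_rh_r/2$ from each sample to every later sample. Indeed, $G\ge b_r/2$ near the diagonal, and $\Theta$ has a positive lower bound on the remaining pairs. List all samples in order as $\lambda_1,\lambda_2,\dots$, and set $\delta_j=b_rh_r/2$ for those on the $r$th curve. Each curve contributes at least $1$ to $\sum_j\delta_j$. ∎

**Theorem 4.** *Let $1/2<\theta_1<1$ and $\theta_2=(1+\theta_1)/2$, and use rule (7). On the directed cycle of three agents there is a noiseless instance in $\mathbb R^5$, satisfying Assumptions 1–5, whose iterates have no limit.*

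*Proof.* **Step 1: the instance.** Take $\lambda_j,\delta_j$ from Lemma 7. Split the indices into consecutive finite groups, each with $\sum\delta_j\ge21$. Let $\sigma_j\in\{-1,1\}$ be constant on each group and alternate between groups. For $c_0=1$ and numbers $0<c_j\le c_{j-1}/6$, chosen below, define on $\mathbb R\times\mathbb C^2$

$$f(z,u)=\sup_{j\ge1}\varphi_j(z,u),\qquad\varphi_j(z,u)=-\langle\lambda_j,u\rangle-c_j(2+\sigma_jz).$$

Agent $i\in\{0,1,2\}$ hears agent $i+1$ modulo $3$ with weight $1$. Its data are $f_i(z,u)=f(z,\omega^{-i}u)$ and $X_i=[-1,1]\times\{\|u\|\le1\}$. All agents start at the origin, and agent $i$ uses the rotation by $\omega^i$ of the subgradient used by agent $0$. The states then have the form $(z_k,\omega^iu_k)$.

Put $q_k=u_k/\varepsilon_k$ and $\tilde q_k=(1-\alpha_k\mu)q_k$. Agent $0$ evaluates its subgradient at $(z_k,\varepsilon_k\tilde q_k)$. Denote the $u$-component of that subgradient by $-g_k$, so that $\|g_k\|\le3$.

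We have $|1-\alpha\mu|^2=1-3\alpha+3\alpha^2$. This is at most $1$ for $0\le\alpha\le1$, and at most $(1-\alpha)^2$ for $0\le\alpha\le1/2$. Hence, for large $k$,

$$\|q_{k+1}\|\le\frac{\varepsilon_k}{\varepsilon_{k+1}}\big((1-\alpha_k)\|q_k\|+3\alpha_k\big).$$

Since $\varepsilon_k/\varepsilon_{k+1}=1+O(1/k)=1+o(\alpha_k)$, there is $B\ge3$ with $\|\tilde q_k\|\le\|q_k\|\le B$ for all $k$. The projection in $u$ is then eventually inactive, and

$$q_{k+1}=q_k-\alpha_k(\mu q_k-g_k)+o(\alpha_k),\qquad\tilde q_k=q_k+O(\alpha_k). \tag{18}$$

The constant $B$ and these error bounds depend only on $\theta_1$, and not on the $c_j$.

**Step 2: the active piece.** Let $|z|\le1$ and $\|q\|\le B$. At the point $(z,\varepsilon q)$,

$$\varphi_j-\varphi_l\ge c_{j-1}/2-6B\varepsilon\qquad\text{for }l<j. \tag{19}$$

If also $\|q-N\lambda_j\|\le\delta_j/12$, Lemma 7 gives

$$\varphi_j-\varphi_l\ge\varepsilon\delta_j/2-3c_j\qquad\text{for }l>j. \tag{20}$$

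Both lower bounds are positive when

$$7c_j/\delta_j\le\varepsilon<c_{j-1}/(12B). \tag{21}$$

The pieces are uniformly Lipschitz, so in that case $f=\varphi_j$ near $(z,\varepsilon q)$.

Suppose that $\varepsilon_k$ satisfies (21). Then $-\lambda_j$ is the gradient of $f(z_k,\cdot)$ at $\varepsilon_kN\lambda_j$. Monotonicity of the subdifferential gives $\langle g_k-\lambda_j,\tilde q_k-N\lambda_j\rangle\le0$. Using (18), $\mu N=1$ and $\operatorname{Re}\mu=3/2$, we get

$$\|q_{k+1}-N\lambda_j\|^2\le(1-\alpha_k)\|q_k-N\lambda_j\|^2+\alpha_k\zeta_k, \tag{22}$$

where $\zeta_k\to0$ is a sequence depending only on $\theta_1$.

**Step 3: choice of the $c_j$.** Put $l_0=0$. Given $c_{j-1}$ and $l_{j-1}$, choose $k_j>l_{j-1}$ with $\varepsilon_{k_j}<c_{j-1}/(12B)$. We have $\|q_{k_j}-N\lambda_j\|\le2B$ and $\sum_k\alpha_k=\infty$. Hence there is $n_j\ge k_j$, depending only on $k_j$, $\delta_j$ and $\theta_1$, with the following property: if $k\ge n_j$ and (22) holds from slot $k_j$ through slot $k$, then $\|\tilde q_k-N\lambda_j\|\le\delta_j/12$.

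On the critical line, $\varepsilon_l\tau_l\to2/(1-\theta_1)>1$. Choose $l_j\ge n_j$ so large that, with $c_j:=\varepsilon_{l_j}\delta_j/7$,

$$c_j\le c_{j-1}/6,\qquad c_j\tau_{l_{j-1}}\le1,\qquad\varepsilon_{l_j}\sum_{k=n_j}^{l_j}\gamma_k\ge1 .$$

Now $\varepsilon_k$ satisfies (21) for $k_j\le k\le l_j$. For $n_j\le k\le l_j$ the algorithm therefore uses the gradient of $\varphi_j$. Over these slots, the increments of $\sigma_jz_k$ before projection sum to at least $\delta_j/7$.

**Step 4: oscillation.** Consider a group $j'\le j\le j''$ with sign $\sigma$, and the slots $k_{j'}\le k\le l_{j''}$. By (19), pieces from earlier groups are inactive near the evaluation points. Each remaining piece has slope at most $c_{j''+1}$ in the direction $(\sigma,0)$. Thus every increment of $\sigma z_k$ before projection is at least $-\gamma_kc_{j''+1}$. The sum of the increments over these slots is at least

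$$\frac17\sum_{j=j'}^{j''}\delta_j-c_{j''+1}\tau_{l_{j''}}\ge2 .$$

It follows that $\sigma z_k$ reaches $1$ at some $k\in[k_{j'},l_{j''}+1]$. The signs alternate, so $z_k$ equals each of $1$ and $-1$ infinitely often. ∎

Theorems 3 and 4 show that none of the three exponent ranges in Corollary 1 can be enlarged within $0\le\theta_1\le\theta_2$.

## VI. Conclusion

We characterized the schedules for which the algorithm of [1] converges to a common optimal point on all convex problems with a multiplier over reversible networks. Beyond the basic conditions (1), the requirement is boundedness of $(\gamma_k/\alpha_k)\sum_{t\le k}\gamma_t$. For definable problems with a bounded optimal set, (1) alone is necessary and sufficient, without reversibility or a constraint qualification. For general convex problems on nonreversible networks we obtained the exact range of power schedules. The exact condition for other schedules on such networks remains open, as does the case of a nonmonotone ratio $\gamma_k/\alpha_k$.

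## Appendix

*Proof of Lemma 3.* For each $i$, the variables $\chi_{i,k}$ are independent Bernoulli variables with mean $p_i$. Hoeffding's inequality gives

$$\mathbb P\big(|\Gamma_{i,k}-1-p_ik|>\sqrt k\log k\big)\le2\exp(-2\log^2k).$$

By the Borel–Cantelli lemma, $\Gamma_{i,k}=p_i(k+1)(1+O(k^{-1/2}\log k))$ almost surely. The same argument applies to $T_{i,k}$, with $1/m$ in place of $p_i$.

For rule (7), take $a_i=p_i^{-\theta_1}$ and $b_i=p_i^{-\theta_2}$. For rule (8), take $a_i=m^{\theta_1}$ and $b_i=m^{\theta_2-1}/p_i$. In both cases the deviations in Assumption 3 are almost surely $O(k^{-\theta_1-1/2}\log k)$, which is summable. Substituting in $w_i=\pi_ip_ib_i/a_i$ gives $w_i=\pi_ip_i^{1+\theta_1-\theta_2}$ for (7). For (8), where $\pi_i=1/m$, it gives $w_i=m^{\theta_2-\theta_1-2}$. ∎
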